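# Asymptotic fingerprinting capacity for reused codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study fingerprinting codes that stay in service after colluders have been caught. A caught colluder receives no further content, but his partners remember his codeword. We work in the Restricted Digit Model, in the limit of many users and vanishing error probability.*

*For fixed alphabet size $q$, we prove that the best rate at which one code catches all $N$ members of a coalition, one after another, is $(1+(q-1)^{q-1}/q^q)^{-N}$ up to a factor polynomial in $N$. For binary codes this is $(4/5)^N$. Among alphabets with $q\le N$, an inverse polynomial rate is possible exactly when $q=\Omega(N/\ln N)$. We also find the exact large-coalition asymptotics after $r$ expulsions, for fixed $1\le r\le q$. After one expulsion, the capacity against $c$ remaining colluders is asymptotically $\pi^2(q-1)/(2c^2\ln^2c\,\ln q)$.*

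## 1 Introduction

### 1.1 Collusion resistant watermarking with a fixed code

A distributor who wants to trace leaks divides the content into $m$ segments and prepares $q$ watermarked versions of each. A user's codeword lists the versions he receives. A coalition can splice its copies into a forgery, and a fingerprinting code must identify one of its members from that forgery. Tardos [15] achieved this with a length quadratic in the coalition size. The $q$-ary version is due to Škorić, Katzenbeisser and Celik [14].

Catching one member does not end the piracy, since the others can leak the next title. If codewords are permanent, for instance because they are built into devices, the distributor has to trace again with the same code. The remaining colluders no longer receive the versions of the expelled member, but they still know which of them agreed with him in each segment. They therefore know a codeword that they can imitate at no risk.

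We ask what this knowledge costs the distributor, and how the cost depends on $q$.

### 1.2 Related work: capacity and catching all colluders

Moulin [10] and Amiri and Tardos [2] described the tracing of a first colluder by a mutual information game. For $c$ colluders and binary symbols its value behaves as $1/(2c^2\ln2)$ [2, 7]. Boesten and Škorić [4] obtained $(q-1)/(2c^2\ln q)$ for general $q$, assuming that the attack has a smooth limit. Huang and Moulin [8] studied the corresponding saddle point. In these results the alphabet affects only the constant.

A single forgery cannot be guaranteed to expose the whole coalition, because it may be the copy of one scapegoat. Dynamic schemes [5] avoid this problem by sending fresh symbols while colluders are being disconnected. Laarhoven et al. [9] catch all $N$ colluders among $n$ users with $O(N^2\ln n)$ binary symbols. Their scheme uses each segment of the code only once.

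The closest work that we know is by Furon and Pérez-Freire [6]. For binary codes they compare colluders who do not know the secret biases with colluders who know them exactly. Expelled members provide samples from the biases, so our setting lies between these two.

### 1.3 Contributions and outline

All results concern the Restricted Digit Model with $n\to\infty$ and vanishing error probability. We make no smoothness assumption on the attack, and the upper bounds hold for arbitrary randomized codes.

- We determine the capacity with $c$ active and $r$ expelled colluders for all $c,r,q$, up to a factor polynomial in $q$ and $c+r$.
- We deduce the exact exponent for catching a whole coalition, for every $q=o(N/\ln N)$. For $q\le N$ we find the alphabet size at which the rate becomes inverse polynomial.
- For fixed $1\le r\le q$ and $c\to\infty$, we show that the capacity has order $1/(c\ln c)^2$ and find the leading constant. For fixed $r>q$ we find the power of $c$.

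Section 2 defines the model and collects lemmas. Section 3 proves the first two results and Section 4 the third. Section 5 discusses the role of the alphabet.

## 2 Preliminaries

### 2.1 Notation

The alphabet is $\mathcal Q$, of size $q\ge2$. A bias $\mathbf p$ is a probability vector on $\mathcal Q$, and $\mathbf u$ is the uniform bias. Information is measured in nats and code rates in $q$-ary symbols. We write $h$ for the binary entropy, $d(\cdot\|\cdot)$ for the binary divergence, $\ln^+=\max(\ln,0)$, and
$$B_{r,j}(t)=\binom rj t^j(1-t)^{r-j}.$$

### 2.2 Fingerprinting with a reused code

A scheme consists of a secret random key, an $n\times m$ code matrix determined by the key, and a tracer who knows the key. Its rate is $(\log_qn)/m$.

A coalition of at most $N$ users is fixed independently of the key. Initially all its members are active. In each round the coalition produces a forgery $\mathbf y\in\mathcal Q^m$, which may depend on private coins, on the earlier rounds, and on the codewords of all members, active or expelled. The *Marking Assumption*, in its Restricted Digit form, requires each $y_j$ to be the $j$-th symbol of some active member. The tracer then names one user, who is expelled.

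Play continues until no active member is left. The tracer fails if he ever names someone who is not an active member. We write $D_N(q)$ for the supremum of the rates at which the worst-case failure probability can tend to zero as $m\to\infty$.

We also consider one round by itself. Disjoint sets $\mathcal K$ of active users and $\mathcal E$ of expelled users are fixed independently of the key, with $1\le|\mathcal K|\le c$ and $|\mathcal E|=r$. The tracer is given $\mathcal E$ and one forgery, and must name a member of $\mathcal K$. The supremum of achievable rates is denoted by $R_{c,r}(q)$.

**Lemma 1.** $\displaystyle \frac1N\min_{0\le r<N}R_{N-r,r}(q)\le D_N(q)\le\min_{0\le r<N}R_{N-r,r}(q)$.

*Proof:* For the lower bound, concatenate $N$ independent codes of equal length, one for each $r$, and use block $r$ after $r$ expulsions. Fix a possible sequence of $r$ expelled members. The coalition's strategy with this sequence hard-wired is a one-round attack on block $r$, in which the other blocks act as private coins. A union bound over at most $N\cdot N!$ sequences gives the claim.

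For the upper bound, take a multi-round scheme with failure probability $\varepsilon$, and let $\mathcal E=\{e_1,\dots,e_r\}$. Give its tracer the codewords of $e_1,\dots,e_r$ in turn. Naming $e_1,\dots,e_{i-1}$ and then someone other than $e_i$ is a failure against the coalition $\{e_1,\dots,e_i\}$. So he names $e_1,\dots,e_r$ except with probability $r\varepsilon$. Now give him the one-round forgery. The coalition $\mathcal K\cup\mathcal E$ could have played in this way, so the next name lies in $\mathcal K$ except with total probability $(r+1)\varepsilon$. $\square$

### 2.3 The collusion attack

In a bias-based code, each segment has a bias $\mathbf p$ drawn from a distribution $F$, and the users' symbols are independent draws from $\mathbf p$. Let $X_1,\dots,X_c$ be the symbols of the active colluders and $\boldsymbol\Sigma$ their vector of symbol counts. Let $\mathbf Z$ be the count vector of the expelled members. It has the multinomial law $\Lambda_{\mathbf z|\mathbf p}=\binom r{\mathbf z}\prod_\alpha p_\alpha^{z_\alpha}$.

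A *strategy* $\vartheta$ is a channel from $\boldsymbol\Sigma$ to $Y\in\mathcal Q$ with $\vartheta_{y|\boldsymbol\sigma}=0$ whenever $\sigma_y=0$. An *attack* $\theta$ specifies a strategy $\theta^{\mathbf z}$ for each $\mathbf z$. Two strategies recur below:

- *Interleaving* outputs $y$ with probability $\sigma_y/c$.
- *Copying $\alpha$* outputs $\alpha$ if $\sigma_\alpha>0$, and interleaves otherwise.

### 2.4 Collusion channel and fingerprinting capacity

For a strategy and a fixed bias, put
$$J^-=I(X_1;Y),\qquad J=\tfrac1cI(\boldsymbol\Sigma;Y),\qquad J^+=I(X_1;Y\mid X_2,\dots,X_c).$$
The terms $I(X_i;Y\mid X_{<i})=I(X_i;Y,X_{<i})$ are nondecreasing in $i$ and sum to $cJ$. Hence $J^-\le J\le J^+$. For an attack, put
$$\bar J(\theta,\mathbf p)=\sum_{\mathbf z}\Lambda_{\mathbf z|\mathbf p}\,J(\theta^{\mathbf z},\mathbf p),$$
and define $\bar J^+$ in the same way.

The payoff $\int\bar J\,dF$ is continuous, convex in $\theta$ and linear in $F$, on compact convex sets. As in [4], Sion's theorem [13] lets us reverse the order of play:
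$$V:=\max_F\min_\theta\int\bar J\,dF=\min_\theta\max_{\mathbf p}\bar J(\theta,\mathbf p).$$
We call $C_{c,r}(q)=V/\ln q$ the capacity. For $r=0$ it is the quantity studied in [4]. We also put $V^+=\min_\theta\max_{\mathbf p}\bar J^+$. The next lemma, proved in Appendix A, relates these games to code rates.

**Lemma 2.** $V\le R_{c,r}(q)\ln q\le V^+$.

### 2.5 Useful lemmas

The derivative identity in the first proof below appears for $q=2$ in [6].

**Lemma 3.** *Fix a strategy and a symbol $\alpha$, and let $\tau(\mathbf p)=\mathbb P[Y=\alpha]$.*

(i) *$\tau\le cp_\alpha$ and $cJ\ge(1-p_\alpha)^c\,\tau$.*

(ii) *Along $\mathbf p(s)=(1-s)\mathbf p+s\mathbf p'$, $0<s<1$,*
$$\Big|\frac{d\tau}{ds}\Big|\le c\sqrt{\frac{J^-(\mathbf p(s))}{2s(1-s)}}.$$
*In particular, $|\tau(\mathbf p)-\tau(\mathbf p')|\le\pi c\max_{0\le s\le1}\sqrt{J^-(\mathbf p(s))/2}$.*

*Proof:* (i) The output $\alpha$ requires $\Sigma_\alpha>0$, which gives the first bound. When $\Sigma_\alpha=0$, the divergence of the conditional law of $Y$ from its unconditional law is at least $-\ln(1-\tau)\ge\tau$. This gives the second.

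(ii) Let $a_x=\mathbb P[Y=\alpha\mid X_1=x]$. The product rule gives $d\tau/ds=c\sum_x(p'_x-p_x)(a_x-\tau)$. Pinsker's inequality gives $\sum_xp_x(s)(a_x-\tau)^2\le J^-/2$. Moreover,
$$\sum_x\frac{(p'_x-p_x)^2}{p_x(s)}\le\sum_x\Big(\frac{p_x}{1-s}+\frac{p'_x}{s}\Big)=\frac1{s(1-s)}.$$
Apply Cauchy–Schwarz, and then integrate over $s$. $\square$

The following is a classical Schur-concavity property of the multinomial law [12].

**Lemma 4.** *For a fixed number of independent draws from a finite alphabet, the probability that no symbol occurs more than $j$ times is largest for the uniform distribution.*

*Proof:* Condition on all counts except two, whose sum is $s$. The condition on these two is that a binomial variable with parameters $(s,x)$ lies in $[s-j,j]$. Its probability is constant in $x$ unless $j<s\le2j$. In that case the derivative is
$$s\binom{s-1}j\big[x^{s-j-1}(1-x)^j-x^j(1-x)^{s-j-1}\big],$$
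so the maximum is at $x=1/2$. Averaging two symbol probabilities therefore never lowers the probability. Repeatedly averaging the largest and the smallest converges to the uniform distribution. $\square$

The last two lemmas are needed only in Section 4. The first rests on a standard comparison of divergence with Hellinger distance; see [3].

**Lemma 5.** *Let $a_0,a_1\ge0$, $0<t\le1$, $\bar a=ta_1+(1-t)a_0$ and $\Delta=\sqrt{a_1}-\sqrt{a_0}$. Then*
$$ta_1\ln\frac{a_1}{\bar a}+(1-t)a_0\ln\frac{a_0}{\bar a}\le t\Delta^2\min\Big\{2+\ln^+\frac{a_1}{a_0},\ 4+\ln\frac1t\Big\}.\tag{1}$$

*Proof:* Let $\ell(a,b)=a\ln(a/b)-a+b$. The function $\ell(v^2,1)$ and its derivative vanish at $v=1$, and its second derivative is $4+4\ln v$. By Taylor's theorem and homogeneity,
$$\ell(a,b)\le(\sqrt a-\sqrt b)^2\big(2+\ln^+(a/b)\big).$$
The left side of (1) equals $\min_b[t\ell(a_1,b)+(1-t)\ell(a_0,b)]$. Taking $b=a_0$ gives the first bound.

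For the second take $b=\bar a$. We have $a_1/\bar a\le1/t$ and $(\sqrt{a_1}-\sqrt{\bar a})^2\le\Delta^2$. We also have $a_0/\bar a\le1/(1-t)$ and, by convexity, $(\sqrt{a_0}-\sqrt{\bar a})^2\le t\Delta^2$. Finally, $(1-t)(2-\ln(1-t))\le2$. $\square$

We use (1) as follows. Suppose each value of an output $Y$ has a probability $a(\Sigma_\alpha)$ that depends on a single count. Put $t=p_\alpha$, and let $T$ count the symbol $\alpha$ among $X_2,\dots,X_c$. The contribution of that value to $I(X_1;Y\mid X_2,\dots,X_c)$ is the expectation of the left side of (1), with $a_0=a(T)$ and $a_1=a(T+1)$. Shifting the index in the binomial sum gives
$$t\,\mathbb E\frac1{T+1}\le\min\Big(t,\frac1c\Big),\qquad t^2\,\mathbb E\frac1{(T+1)(T+2)}\le\frac1{c^2}.\tag{2}$$

**Lemma 6.** *Interleaving has $J^+\le q(4+\ln c)/c^2$. For fixed $q$ and $k\ge1$, copying $\alpha$ satisfies, uniformly in $\mathbf p$ as $c\to\infty$,*
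$$p_\alpha^kJ=O(c^{-k-1}),\qquad p_\alpha^kJ^+=O(c^{-k-1}\ln c).$$

*Proof:* For interleaving, $\Delta^2\le1/(c(T+1))$. By (1) and (2), each symbol contributes at most $c^{-1}\min(t,1/c)(4+\ln(1/t))\le(4+\ln c)/c^2$.

For copying, put $t=p_\alpha$ and $w=(1-t)^c$. Then
$$cJ\le H(Y)\le h(w)+w\ln q=O(e^{-ct/2}).\tag{3}$$
For $J^+$, only the event $\alpha\notin\{X_2,\dots,X_c\}$ contributes. On this event $Y$ reveals whether $X_1=\alpha$, and is an interleaving output if $X_1\ne\alpha$. Therefore
$$J^+\le(1-t)^{c-1}\big[h(t)+q(4+\ln c)/c^2\big].$$
Multiply both estimates by $t^k$, use $h(t)\le t\ln(e/t)$, and maximize over $t$. $\square$

## 3 Analysis of the game for arbitrary parameters

In this section $c\ge1$, $r\ge0$ and $N=c+r$. Let $M$ be the largest symbol count in $r$ independent uniform draws from $\mathcal Q$. Define
$$\Pi_j=\binom rj\Big/\binom Nj,\qquad W_{c,r}=\mathbb E[\Pi_M].$$
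If a symbol is held by $j$ randomly chosen members, then $\Pi_j$ is the probability that all of them have been expelled. It is nonincreasing in $j$. We show that $W_{c,r}$ is the capacity up to a polynomial factor.

### 3.1 A lower bound for every attack

Under a uniform bias the colluders favour some symbol. We make that symbol rarer. If they continue to favour it, they reveal information in the segments where they do not hold it. If they abandon it, their output must be sensitive to the symbols they hold.

**Theorem 1.** *Every attack satisfies $\max_{\mathbf p}\bar J(\theta,\mathbf p)\ge W_{c,r}/(40q^3N^4)$.*

*Proof:* For each $\mathbf z$, choose a symbol $\alpha(\mathbf z)$ that $\theta^{\mathbf z}$ outputs with probability at least $1/q$ at the bias $\mathbf u$. Its count in $\mathbf z$ is at most the largest count, so $W_{c,r}\le\mathbb E_{\mathbf u}[\Pi_{Z_{\alpha(\mathbf Z)}}]$. There are at most $qN$ pairs $(\alpha,j)$. For one of them, the set $E=\{\mathbf z:\alpha(\mathbf z)=\alpha,\ z_\alpha=j\}$ satisfies
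$$\mathbb P_{\mathbf u}[E]\,\Pi_j\ge\frac{W_{c,r}}{qN}.\tag{4}$$

Let $\mathbf p(t)$ give probability $t$ to $\alpha$ and $(1-t)/(q-1)$ to each other symbol. The law of $\mathbf Z$ given $Z_\alpha=j$ does not depend on $t$. Let $\rho\ge\mathbb P_{\mathbf u}[E]$ be the probability of $E$ under this law, and let $\vartheta$ be the corresponding average of $\theta^{\mathbf z}$ over $E$. By convexity,
$$\bar J(\theta,\mathbf p(t))\ge\rho\,B_{r,j}(t)\,J(\vartheta,\mathbf p(t)).\tag{5}$$

Let $\tau(t)$ be the probability that $\vartheta$ outputs $\alpha$ at $\mathbf p(t)$. Then $\tau(1/q)\ge1/q$. At $t_*=j/N$ we have
$$B_{r,j}(t_*)(1-t_*)^c=\Pi_j\,B_{N,j}(t_*)\ge\frac{\Pi_j}{N+1},\tag{6}$$
because $j$ is a mode of the binomial law with parameters $(N,j/N)$.

Suppose $\tau(t_*)\ge1/(2q)$. By Lemma 3(i) and (6), the right side of (5) at $t_*$ is at least $\rho\Pi_j/(2qc(N+1))$.

Suppose instead that $\tau(t_*)<1/(2q)$. By Lemma 3(ii), some $t$ between $t_*$ and $1/q$ has $J\ge J^-\ge1/(2\pi^2q^2c^2)$. Since $B_{r,j}$ is unimodal, at this $t$ we have
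$$\rho B_{r,j}(t)\ge\min\{\mathbb P_{\mathbf u}[E],\ \rho B_{r,j}(t_*)\}\ge\frac{\mathbb P_{\mathbf u}[E]\,\Pi_j}{N+1}.$$

In both cases $\max\bar J\ge\mathbb P_{\mathbf u}[E]\,\Pi_j/(20q^2c^2(N+1))$. Now apply (4). $\square$

### 3.2 The plurality attack

In the *plurality attack*, the colluders copy a most frequent symbol $\alpha(\mathbf z)$ of the expelled members, with a fixed rule for ties.

**Theorem 2.** *The plurality attack has $\bar J^+\le2q^2N^3W_{c,r}\ln q$ at every bias.*

*Proof:* If $\alpha(\mathbf Z)$ occurs among $X_2,\dots,X_c$, the output does not depend on $X_1$. It therefore suffices to bound the probability of the opposite event by $2q^2N^3W_{c,r}$.

Split this event according to $\alpha=\alpha(\mathbf Z)$ and $j=Z_\alpha\ge r/q$. By Lemma 4, applied to the other $q-1$ symbols, each part has probability at most
$$B_{r,j}(p_\alpha)(1-p_\alpha)^{c-1}g_j,\qquad g_j:=\mathbb P_{\mathbf u}\big[\max\nolimits_\beta Z_\beta\le j\ \big|\ Z_\alpha=j\big].$$
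Since $B_{N-1,j}\le1$, the factor in front of $g_j$ is at most $\binom rj/\binom{N-1}j\le N\Pi_j$.

We claim that $g_j\le2qN\,\mathbb P[M\le j]$. If $B_{r,j}(1/q)\ge1/(2qN)$, this follows from the definition of conditional probability. Otherwise, note that $B_{r,i}(1/q)$ is nonincreasing for $i\ge r/q$. A union bound gives $\mathbb P[M>j]\le qr/(2qN)\le1/2$, and the claim follows from $g_j\le1$.

Finally, $\Pi_j\,\mathbb P[M\le j]\le W_{c,r}$. So each of the at most $qN$ parts has probability at most $2qN^2W_{c,r}$. $\square$

Theorems 1 and 2 and Lemma 2 give, for all $c\ge1$, $r\ge0$ and $q\ge2$,
$$\frac{W_{c,r}}{40q^3N^4\ln q}\le C_{c,r}(q)\le R_{c,r}(q)\le2q^2N^3\,W_{c,r}.\tag{7}$$

### 3.3 Catching the whole coalition

Minimizing (7) over the rounds gives our main result.

**Theorem 3.** *Let $\gamma_q=(q-1)^{q-1}/q^q$. For $2\le q\le N$,*
$$\ln\frac1{D_N(q)}=N\ln(1+\gamma_q)+O\Big(\ln N+\min\Big\{q\ln N,\ \sqrt{\tfrac{N\ln N}{q}}\Big\}\Big),$$
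*with an absolute implied constant. Consequently, as $N\to\infty$:*

1. *For fixed $q$, $D_N(q)=(1+\gamma_q)^{-N}N^{O(1)}$.*
2. *For $q=o(N/\ln N)$, $\ln(1/D_N(q))\sim N\ln(1+\gamma_q)$.*
3. *For $q=q(N)\le N$, $1/D_N(q)$ is bounded by a polynomial in $N$ if and only if $q=\Omega(N/\ln N)$.*

*Proof:* By Lemma 1 and (7), it suffices to estimate $\min_rW_{N-r,r}$. Write $\gamma=\gamma_q=q^{-1}(1-1/q)^{q-1}$, so that $1/(eq)\le\gamma\le1/(2q)$. We use the identity
$$\binom rk\gamma^k=B_{r,k}(1/q)\,(1-1/q)^{qk-r}.\tag{8}$$

*A hard round.* The largest term of $\sum_k\binom Nk\gamma^k=(1+\gamma)^N$ occurs at $k=\lfloor(N+1)\gamma/(1+\gamma)\rfloor$. Take $r=qk$, which is less than $(N+1)/2\le N$. Then $M\ge k$ always, and (8) gives
$$W_{N-r,r}\le\Pi_k=\frac{\binom{qk}k\gamma^k}{\binom Nk\gamma^k}\le(N+1)(1+\gamma)^{-N}.$$

*All rounds.* Let $r<N$, and let $k$ be any integer with $r/q\le k\le r$. Using $\binom Nk\gamma^k\le(1+\gamma)^N$, (8) and $(1-1/q)^q\ge1/4$, we get
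$$W_{N-r,r}\ge\mathbb P[M\le k]\,\Pi_k\ge(1+\gamma)^{-N}\,\mathbb P[M\le k]\,B_{r,k}(1/q)\,4^{-(k-r/q)}.\tag{9}$$

First take $k=\lceil r/q\rceil$. Under the uniform bias, the most likely count vectors are those whose entries differ by at most one. Each has probability at least $N^{-q}$. Hence $\mathbb P[M\le k]$ and $B_{r,k}(1/q)$ are both at least $N^{-q}$, and (9) gives the error term $O(q\ln N)$.

Next take the largest $k$ with $B_{r,k}(1/q)\ge1/(2qN)$. A union bound gives $\mathbb P[M\le k]\ge1/2$, which also forces $k\ge r/q$. With $x=k-r/q$, Bernstein's inequality gives
$$\frac1{2qN}\le\exp\Big(-\frac{x^2}{2(r/q+x/3)}\Big).$$
Thus $x=O(\ln N+\sqrt{N\ln N/q})$, and (9) gives the other error term.

The three consequences follow because $N\ln(1+\gamma_q)=\Theta(N/q)$. $\square$

*Remark:* The hard round found above comes after about $2N/5$ expulsions for $q=2$. The fraction tends to $1/e$ as $q$ grows.

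## 4 Asymptotic solution for the first rounds

We now fix $q$ and $r$ and let $c\to\infty$. In this regime the polynomial factors in (7) matter.

### 4.1 At most $q$ expelled members

Let $1\le r\le q$, and put
$$\lambda=c\ln c,\qquad\phi_r=\arcsin\frac1{\sqrt r},\qquad\kappa_{q,r}=\max_{1\le b\le q-1}(q-b)\,r!\binom b{r-1}b^{1-r}.$$
The segments that matter are those in which the expelled members hold $r$ different symbols. We identify such a count vector with an $r$-element set $S\subseteq\mathcal Q$. Its probability is $\Lambda_{S|\mathbf p}=r!\prod_{\alpha\in S}p_\alpha$. We first bound the payoff from below and then give a matching attack.

**Theorem 4.** *For fixed $1\le r\le q$, $\liminf_{c\to\infty}\lambda^2V\ge2\kappa_{q,r}\phi_r^2$.*

*Proof:* We may restrict attention to those $c$ for which $\lambda^2V\le2\kappa_{q,r}\phi_r^2$. Let $\theta$ satisfy $\bar J(\theta,\mathbf p)\le V$ for all $\mathbf p$. By convexity we may take $\theta$ invariant under permutations of the alphabet.

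Let $b$ attain the maximum in $\kappa_{q,r}$. Choose a set $\mathcal B$ of $b$ symbols and a small $\delta>0$. Give weight $w_\beta=1/b$ to each $\beta\in\mathcal B$. Give weight $w_\alpha=\delta c^{-s_\alpha}$ to each $\alpha\notin\mathcal B$, where the $s_\alpha$ are independent and uniform on $[0,1]$. The bias is $\mathbf p=\mathbf w/\omega$, where $\omega\in[1,1+q\delta]$ is the total weight.

Fix a set $S$ consisting of one symbol $\alpha\notin\mathcal B$ and $r-1$ symbols of $\mathcal B$. Fix all weights except $w=w_\alpha=\delta c^{-s}$. For the strategy $\theta^S$, let $\tau=\mathbb P[Y=\alpha]$ and $a=\mathbb P[Y=\alpha\mid X_1=\alpha]$. Since $J^-\ge p_\alpha d(a\|\tau)$, the contribution of $S$ to $\bar J$ is at least
$$r!\,b^{1-r}(1+q\delta)^{-r-1}\,w^2d(a\|\tau).\tag{10}$$

*The endpoints.* At $s=1$, Lemma 3(i) gives $\tau\le\delta$. At $s=0$, join $\mathbf p$ by a line segment to the uniform distribution on $S$. Along this segment $\Lambda_{S|\cdot}$ is bounded below by a constant depending only on $q$ and $\delta$, so $J^-(\theta^S,\cdot)=O(\lambda^{-2})$. At the far end $\tau=1/r$, by symmetry and the Marking Assumption. Lemma 3(ii) therefore gives $\tau=1/r+O(1/\ln c)$ at $s=0$.

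*Between the endpoints.* We have $\partial\mathbf p/\partial w=(\mathbf e_\alpha-\mathbf p)/\omega$, where $\mathbf e_\alpha$ is the point mass at $\alpha$. Hence $\partial\tau/\partial w=c(a-\tau)/\omega$. For $\mu\ge0$, the variational formula for divergence and the bound $e^v\le1+v+\frac12v^2e^{|v|}$ give
$$d(a\|\tau)\ge\mu(a-\tau)-\tfrac12\mu^2e^\mu\,\tau(1-\tau).$$
Take
$$G(x)=\int_0^x\frac{dv}{\sqrt{v(1-v)+\delta}},\qquad\mu=\frac{2\phi_rG'(\tau)}{\omega w\lambda}.$$
Then $\mu\le\pi\delta^{-3/2}/\ln c\to0$, and substitution gives
$$\lambda^2w^2d(a\|\tau)\ge-2\phi_r\frac{\partial G(\tau)}{\partial s}-(2+o(1))\phi_r^2.$$
The average of the right side over $s\in[0,1]$ is at least
$$2\phi_r\big(G(1/r)-G(\delta)\big)-2\phi_r^2-o(1),$$
uniformly in the other weights.

Insert this in (10) and sum over the $(q-b)\binom b{r-1}$ sets $S$. Let $c\to\infty$ and then $\delta\to0$. Since $G(1/r)\to2\phi_r$ and $G(\delta)\le\sqrt\delta\to0$, the theorem follows. $\square$

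The matching attack gives up a symbol gradually, on a logarithmic scale, as that symbol becomes rare among the active members.

**Theorem 5.** *For fixed $1\le r\le q$, $\limsup_{c\to\infty}\lambda^2V^+\le2\kappa_{q,r}\phi_r^2$.*

*Proof:* Fix $0<\delta<1/6$. Choose a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,\delta]$, equals $\phi_r$ on $[1-\delta,\infty)$, and has $\phi'\le(1+3\delta)\phi_r$. Put $f=r\sin^2\phi$, which rises from $0$ to $1$. We interpret $\log_c0$ as $-\infty$.

*The attack.* If $z_\alpha\ge2$ for some $\alpha$, copy one such symbol. If $\mathbf z$ is a set $S$, admit each $\alpha\in S$ independently with probability $f(\log_c\sigma_\alpha)$. Output a uniformly random admitted symbol, or interleave if none is admitted. The Marking Assumption holds.

By Lemma 6, count vectors with a repeated symbol contribute $O(c^{-3}\ln c)$ to $\bar J^+$. Sets containing a symbol with $p_\alpha<c^{-3}$ contribute $O(c^{-3})$. We discard both, so the second factor available in (1) is at most $4+3\ln c$. All estimates below are uniform in $\mathbf p$.

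*Two estimates for one symbol.* Write $I^+(A)=I(X_1;A\mid X_2,\dots,X_c)$. Let $A_\alpha$ indicate that $\alpha$ is admitted. Let $A'_\alpha$ be a bit that equals $1$ with probability $\sin^2\phi(\log_c\Sigma_\alpha)$. We claim that
$$p_\alpha I^+(A_\alpha)=O(c^{-2}),\qquad p_\alpha I^+(A'_\alpha)\le(2+o(1))(1+3\delta)^2\phi_r^2\,\lambda^{-2}.\tag{11}$$

Use $t$ and $T$ as in (2). Only values $T>c^\delta-1$ contribute. For these, $\log_c(T+1)-\log_cT\le1/(T\ln c)$, and (2) gives
$$t^2\,\mathbb E\big[T^{-2};\,T>c^\delta-1\big]\le(1+o(1))c^{-2}.\tag{12}$$
A smooth nonnegative function $g$ on $\mathbb R$ satisfies $g'^2\le2\|g''\|_\infty\,g$. So $\sqrt f$ and $\sqrt{1-f}$ are Lipschitz, and the first claim follows from (1) and (12).

For the second claim put $\psi_T=\phi(\log_cT)$. The two values of $\Delta^2$, one for each value of $A'_\alpha$, sum to at most
$$(\psi_{T+1}-\psi_T)^2\le\frac{\phi'(\xi)^2}{(T\ln c)^2}$$
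for some $\xi$ between $\log_cT$ and $\log_c(T+1)$. In particular $\psi_{T+1}-\psi_T=O(c^{-\delta})$.

If $\psi_T\ge c^{-\delta/2}$, then $a_1\le(1+o(1))a_0$ for both values, so the factor in (1) is $2+o(1)$. If $\psi_T<c^{-\delta/2}$, then $\phi'(\xi)^2\le2\|\phi''\|_\infty\phi(\xi)=O(c^{-\delta/2})$, which absorbs the factor $4+3\ln c$. Together with (12), this proves (11).

*Summing over $S$.* Call $\alpha$ rare if $p_\alpha<c^{-\delta/2}$. Except with probability $e^{-\Omega(\sqrt c)}$, every non-rare symbol occurs at least $c^{1-\delta}$ times among $X_2,\dots,X_c$. The non-rare symbols of $S$ are then certainly admitted. The exceptional event contributes $o(\lambda^{-2})$.

Let $Y'$ be an interleaving output generated with separate coins. Note that $I^+$ is subadditive for outputs that are independent given $X_1,\dots,X_c$. There are three cases.

- *$S$ has no rare symbol.* Outside the exceptional event $Y$ is uniform on $S$, whatever $X_1$ is.
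- *$S$ has at least two rare symbols.* We have $J^+\le\sum_{\alpha\in S}I^+(A_\alpha)+I^+(Y')$. Also $\Lambda_{S|\mathbf p}\le r!\,p_\alpha c^{-\delta/2}$ for each $\alpha\in S$. By (11) and Lemma 6, the contribution is $o(\lambda^{-2})$.
- *$S$ has exactly one rare symbol $\alpha$.* Let $r\ge2$. Outside the exceptional event, $Y=\alpha$ with probability $f/r=\sin^2\phi$, and otherwise $Y$ is uniform on $S\setminus\{\alpha\}$. So $Y$ can be generated from $A'_\alpha$. For $r=1$ it can be generated from $A'_\alpha$ and $Y'$, and $p_\alpha I^+(Y')=o(\lambda^{-2})$. Either way the contribution is at most $\Lambda_{S|\mathbf p}I^+(A'_\alpha)+o(\lambda^{-2})$.

Let $b$ be the number of non-rare symbols; $b\ge1$ for large $c$. By Maclaurin's inequality, the products of $r-1$ distinct non-rare probabilities sum to at most $\binom b{r-1}b^{1-r}$. There are $q-b$ rare symbols, so (11) gives
$$\lambda^2\bar J^+\le2(1+3\delta)^2\kappa_{q,r}\phi_r^2+o(1).$$
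Now let $\delta\to0$. $\square$

Theorems 4 and 5, combined with Lemma 2, determine both the capacity and the best code rate.

**Theorem 6.** *For fixed $1\le r\le q$ and $c\to\infty$,*
$$C_{c,r}(q)\sim R_{c,r}(q)\sim\frac{2\kappa_{q,r}\arcsin^2(1/\sqrt r)}{c^2\ln^2c\,\ln q}.$$
*In particular,*
$$C_{c,1}(q)\sim\frac{\pi^2}{\ln^2c}\cdot\frac{q-1}{2c^2\ln q},\qquad C_{c,2}(q)\sim\tfrac12\,C_{c,1}(q).$$

### 4.2 More than $q$ expelled members

When $r>q$, some symbol is repeated among the expelled members in every segment.

**Theorem 7.** *Fix $r>q$ and put $k=\lceil r/q\rceil$. As $c\to\infty$,*
$$C_{c,r}(q)=\Theta(c^{-k-1}),\qquad C_{c,r}(q)\le R_{c,r}(q)=O(c^{-k-1}\ln c).$$

*Proof:* The plurality attack copies a symbol $\alpha$ with $z_\alpha\ge k$, and $\Lambda_{\mathbf z|\mathbf p}\le r!\,p_\alpha^k$. Lemmas 2 and 6 give the upper bounds.

For the lower bound, let $\theta$ satisfy $\bar J\le V$ everywhere. Fix $\mathbf z$ with all entries at most $k$. Choose $\alpha$ that $\theta^{\mathbf z}$ outputs with probability at least $1/q$ at $\mathbf u$, and let $\mathbf p(t)$ be the path from the proof of Theorem 1. For $t\le1/q$ we have $\Lambda_{\mathbf z|\mathbf p(t)}\ge q^{-r}t^k$, and hence $J^-(\theta^{\mathbf z},\mathbf p(t))\le q^rVt^{-k}$.

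At $t_0=1/(2qc)$, the probability of the output $\alpha$ is at most $1/(2q)$. Since $k\ge2$, Lemma 3(ii) gives
$$\frac1{2q}\le c\sqrt{q^rV}\int_{t_0}^{1/q}t^{-(k+1)/2}\,dt=O\big(c^{(k+1)/2}\sqrt V\big).$$
Hence $V=\Omega(c^{-k-1})$. $\square$

## 5 Discussion

Reuse is expensive. With fresh symbols a whole coalition can be caught at length $O(N^2\ln n)$ [9]. A permanent binary code needs length $(5/4)^N\ln n$ for large $n$, up to a factor polynomial in $N$. The quadratic law already fails after one expulsion.

The benefit of a larger alphabet is correspondingly greater than for the first colluder [4]. The power of $c$ rises by one only after every $q$ expulsions. The base for catching everyone falls from $5/4$ to $31/27$ for $q=3$, and to $283/256$ for $q=4$.

The usual bias distribution is poorly suited to reuse. Under the Dirichlet distribution with parameters $1/2$, each $p_\alpha$ has density $O(t^{-1/2})$ near zero. By (3), copying a single expelled member reduces the average payoff to $O(c^{-5/2})$. The proof of Theorem 4 instead spreads the rare symbols uniformly in $\ln p_\alpha$, down to order $1/c$.

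Several points remain open.

- We have not determined the polynomial factor in Theorem 3 or the constant in Theorem 7. For fixed $r>q$, our bounds on the best code rate differ by a factor $\ln c$.
- The tracer in Appendix A searches through sets of users. We do not know an efficient tracer that attains the exponent of Theorem 3.
- Theorem 6 gives no estimate for small coalitions. The factor $\pi^2/\ln^2c$ is below one only for $c\ge24$.

## A Proof of Lemma 2

### A.1 Achievability

We adapt the joint decoders of [2, 10]. Fix $0<\eta'<\eta<V$ and let $n=\lfloor e^{m\eta'}\rfloor$. By uniform continuity there is a finitely supported $F$ with $\min_\theta\int\bar J\,dF>\eta$. Generate a bias-based code from $F$.

The tracer knows $v_j=(\mathbf p_j,\mathbf z_j,y_j)$ in each segment. For a set $A$ of at most $c$ users outside $\mathcal E$, let $\hat P_A$ be the empirical conditional law of their symbols given $v$. Define
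$$\operatorname{sc}(A)=\frac1m\sum_j\ln\frac{\hat P_A(x_{A,j}\mid v_j)}{\prod_{i\in A}\mathbf p_j(x_{ij})},\qquad\operatorname{sc}(\emptyset)=0.$$
The tracer chooses an inclusion-minimal $A$ with $\operatorname{sc}(A)>\eta|A|$, and names any of its members.

*No innocent user is named.* Suppose that $A'=A\setminus\mathcal K$ is nonempty. By minimality,
$$\operatorname{sc}(A)-\operatorname{sc}(A\cap\mathcal K)>\eta|A'|.$$
The exponential of $m$ times the left side is a likelihood ratio for the rows of $A'$. Its numerator uses their empirical conditional law given $(x_{A\cap\mathcal K},v)$, and its denominator is their true conditional law.

For any fixed kernel in the numerator, this ratio has expectation at most one. There are polynomially many empirical kernels. By Markov's inequality the event has probability at most $m^{O(1)}e^{-m\eta|A'|}$. The sum over all $A$ tends to zero, since $\eta'<\eta$.

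*Some set qualifies.* Enlarge $\mathcal K$ to a fixed set $\mathcal K'$ of $c$ users outside $\mathcal E$. Given the rows of $\mathcal K'\cup\mathcal E$ and the forgery, the biases are independent, and the law of $\mathbf p_j$ depends only on $(x_{\mathcal K',j},\mathbf z_j)$.

By Chebyshev's inequality, with probability tending to one uniformly over attacks, the empirical law of $(\mathbf p,x_{\mathcal K'},\mathbf z,y)$ is within $o(1)$ of
$$F(\mathbf p)\,\mathbf p^{\otimes c}(x)\,\Lambda_{\mathbf z|\mathbf p}\,\hat\theta(y\mid x,\mathbf z).$$
Here $\hat\theta$ is the empirical channel, completed by interleaving on inputs that do not occur. It obeys the Marking Assumption, and averaging it over the orderings of $x$ gives an attack in the sense of Section 2.3. By continuity and data processing,
$$\operatorname{sc}(\mathcal K')\ge I_{\hat\theta}(\boldsymbol\Sigma;Y\mid\mathbf Z,\mathbf P)-o(1)>c\eta.$$
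Thus $R_{c,r}(q)\ln q\ge V$.

### A.2 Converse

Let $\theta$ attain $V^+$, and consider any scheme with $n\ge e^{m(V^++3\varepsilon)}$, where $\varepsilon>0$. Draw users $U_1,\dots,U_{c+r}$ independently and uniformly, the first $c$ being active. They are distinct with probability $1-o(1)$. They apply $\theta$ independently in every segment.

We fix the key, including the tracer's coins, and bound the failure probability below by a constant independent of the key and of $m$. Averaging then gives a fixed coalition against which the scheme fails with non-vanishing probability.

*Decorrelating the segments.* We use the conditioning argument of [11], which is related to wringing [1]. Let $\boldsymbol\xi$ be the codeword of a uniform user, and fix an integer $L$. For independent uniform segments $j_0,\dots,j_L$, the chain rule gives
$$\sum_{s=1}^L\mathbb E\,I(\xi_{j_0};\xi_{j_s}\mid\xi_{j_1},\dots,\xi_{j_{s-1}})\le\ln q.$$
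So there is a set of fewer than $L$ segments, conditional on which the average of $I(\xi_j;\xi_{j'})$ over $j,j'$ is at most $(\ln q)/L$.

Classify the users by their symbols in these segments. By Markov's inequality, some class $\mathcal G$ has at least $nq^{-L}/2$ users and average mutual information at most $2(\ln q)/L$. Condition on all $U_i$ lying in $\mathcal G$. This event has probability at least $(q^{-L}/2)^{c+r}$.

The members' symbols in segment $j$ are now independent draws from the symbol frequencies $\mathbf p_j$ of $\mathcal G$. The mutual information between two distinct segments, including their outputs, is at most $c+r$ times that for one user of $\mathcal G$.

*Hiding one colluder.* Let $\bar\theta_j$ be the attack channel averaged over $X_1\sim\mathbf p_j$, and put
$$Q_j=e^{-\varepsilon}\bar\theta_j+\frac{1-e^{-\varepsilon}}q.$$
Let $\ell_j$ be the logarithm of the ratio of the probabilities of $Y_j$ under $\theta$ and under $Q_j$. The $\ell_j$ are bounded by a constant depending only on $\theta$ and $\varepsilon$, and
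$$\mathbb E\ell_j\le\bar J^+(\theta,\mathbf p_j)+\varepsilon\le V^++\varepsilon.$$
By Pinsker's and Jensen's inequalities, $m^{-1}\sum_j\ell_j$ has variance $O(L^{-1/2}+m^{-1})$. Fix $L$ so large that, for large $m$,
$$\mathbb P\Big[\sum_j\ell_j>m(V^++2\varepsilon)\Big]\le\frac1{4c}.$$

If the forgery were drawn from $\prod_jQ_j$, the tracer's input would be independent of $U_1$. He would then name $U_1$ with probability at most $1/|\mathcal G|$. Changing measure, the true probability of naming $U_1$ is at most
$$\frac1{4c}+\frac{e^{m(V^++2\varepsilon)}}{|\mathcal G|}\le\frac1{2c}$$
for large $m$. The same bound holds for every active colluder.

The tracer therefore fails with conditional probability at least $1/2$, and with overall probability at least $\frac12(q^{-L}/2)^{c+r}-o(1)$. Thus $R_{c,r}(q)\ln q\le V^+$. $\square$
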